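# Learning in Exp-Concave Games: From Time Averages to Last Iterates

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that uncoupled players with exp-concave losses can have logarithmic regret and fast last-iterate convergence at the same time. The result covers two-player zero-sum games and socially concave games with any number of players. Each player sees only its own loss function for the current round, and no smoothness, strong convexity or gradient bound is assumed. For total dimension $d$ and exp-concavity parameter $\alpha$, the profile played in every round $T$ has Nash gap at most $4d\log(T+1)/(\alpha T)$, and each player's regret against an adversary is $O((d/\alpha)\log T)$. This convergence rate was previously known only for time averages. We prove that the two standard algorithms for exp-concave losses do not attain it: all of their first $T$ iterates can have gap $\Omega(1/\sqrt T)$. We also treat one-sided exp-concavity and sampled payoffs, and show that in these games every worst-case regret bound can be converted into a last-iterate bound.

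## 1 Introduction

In online convex optimization (OCO), a learner picks points $x^t$ from a convex set $\mathcal X\subset\mathbb R^d$, is shown convex losses $h^t$, and is judged by

$$\mathrm{Reg}_T=\sum_{t=1}^T h^t(x^t)-\inf_{u\in\mathcal X}\sum_{t=1}^T h^t(u).$$

Lipschitz losses allow regret $O(\sqrt T)$ (Zinkevich, 2003). For $\alpha$-exp-concave losses, exponentially weighted online optimization (EWOO) has regret $O((d/\alpha)\log T)$, and the online Newton step (ONS) has a similar guarantee when gradients are bounded (Hazan et al., 2007). This order is already necessary for portfolio selection (Ordentlich and Cover, 1998).

When the losses come from other learners in a game, one also wants play to approach equilibrium. In zero-sum and socially concave games, the Nash gap of the *average* profile is at most the sum of the regrets divided by $T$ (Even-Dar et al., 2009). The profile actually played may be much worse. This has led to a search for algorithms that combine optimal regret with fast *last-iterate* convergence.

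Jordan et al. (2024) obtain both guarantees, up to logarithmic factors, in strongly monotone games. They also introduce exp-concave games, where multi-agent ONS converges at rate $O(d\log T/T)$, but that guarantee concerns the time average. Vyas and Bullins (2026) study zero-sum games that are exp-concave for both players, and their results for a joint Newton step also concern cumulative or averaged play.

The available fast last-iterate rates rely on other structure. The $O(1/T)$ rate of Cai and Zheng (2023) scales with the smoothness constant and comes with adversarial regret $O(\sqrt T)$. The average-to-last-iterate reduction of Cai et al. (2025) needs payoffs that are linear in the opponents' joint strategy. Exp-concave games can be nonlinear, nonsmooth and flat in some directions, and to our knowledge no last-iterate rate was known for them. We therefore ask:

*Can uncoupled players with exp-concave losses keep logarithmic regret while the profile they play converges at rate $O(d\log T/T)$?*

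### 1.1 Our contributions

We answer yes for zero-sum and socially concave games, under the full-information feedback of OCO. Player $i$ has dimension $d_i$ and exp-concavity parameter $\alpha_i$, and we write

$$\Lambda=\sum_{i=1}^N d_i/\alpha_i .$$

**Last iterates with logarithmic regret.** Under the centroid response algorithm, the played profiles satisfy

$$T\cdot\mathrm{Gap}(x^T)+\sum_{t=1}^T\mathrm{Gap}(x^t)\le 4\Lambda\log(T+1)$$

for all $T$ (Theorem 3.3). A safeguard that is never triggered in self-play gives adversarial regret $8\Lambda\log(T+1)$ (Theorem 3.4).

**Weaker curvature.** In a bounded zero-sum game, the rate $O(d\log T/T)$ persists when only one player has exp-concave losses (Theorem 3.5). For arbitrary loss classes, worst-case regret bounds $R_i(T)$ yield the last-iterate rate $\sum_iR_i(T)/T$, up to arbitrarily small slack (Theorem 3.6).

**Sampled payoffs and the standard algorithms.** With one sampled loss per round, we obtain expected last-iterate gap $O(\Lambda\log T/\sqrt T)$ (Theorem 4.1). Even without noise, every one of the first $T$ iterates of ONS or EWOO can have gap $\Omega(1/\sqrt T)$. Moreover, ONS has no last-iterate rate that is uniform over the class (Theorem 4.2).

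**Technique.** Our players play an average and respond to the loss observed at that average. This pattern appears in relaxation methods (Uryasev and Rubinstein, 1994), smooth fictitious play (Fudenberg and Levine, 1995), excessive-gap methods (Nesterov, 2005), best-response dynamics (Hofbauer and Sorin, 2006) and anytime online-to-batch conversion (Cutkosky, 2019). The response itself is the mean used by EWOO.

Cai et al. (2025) use linearity to reconstruct the losses of the unaveraged sequence. In a nonlinear game this reconstruction is unavailable. We observe that convexity still gives a one-sided comparison, which is enough for a monotone potential. Exp-concavity then removes the discretization error of each step.

## 2 Preliminaries

There are $N$ players. Player $i$ chooses from a bounded convex set $\mathcal X_i\subset\mathbb R^{d_i}$ with nonempty interior, where $d_i\ge1$. The set need not be closed, and a simplex is viewed inside its affine hull. The player's loss is $\ell_i:\mathcal X\to\mathbb R$, where $\mathcal X=\prod_i\mathcal X_i$.

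**Definition 2.1 (Nash gap).** For $x,u\in\mathcal X$, let

$$r_i(x;u_i)=\ell_i(x)-\ell_i(u_i,x_{-i}),\qquad \psi(x,u)=\sum_i r_i(x;u_i),\qquad \mathrm{Gap}(x)=\sup_{u\in\mathcal X}\psi(x,u).$$

Here $\psi$ is the function of Nikaidô and Isoda (1955). The gap is the sum of the players' best gains from unilateral deviations, so it vanishes exactly at Nash equilibria.

**Assumption 1 (Social convexity).** For every $u$, the function $\psi(\cdot,u)$ is convex.

This holds whenever $\sum_i\ell_i$ is convex and each $\ell_i$ is concave in $x_{-i}$. It therefore covers the socially concave games of Even-Dar et al. (2009), after absorbing their weights into the losses. It also covers every convex-concave zero-sum game $\ell_1=f=-\ell_2$, where $\mathrm{Gap}$ is the duality gap.

### 2.1 The repeated game setting

In each round $t=1,2,\dots$:

- The players simultaneously choose $x_i^t\in\mathcal X_i$.
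- Player $i$ pays $\ell_i(x^t)$ and observes the function $h_i^t=\ell_i(\cdot,x_{-i}^t)$.

A player sees neither the actions nor the losses of the others. It also cannot evaluate its own loss against opponent actions that were not played.

## 3 Last Iterates for Games with Exp-Concave Losses

A function $h$ is *$\alpha$-exp-concave* if $e^{-\alpha h}$ is concave. Such a function is convex. The property is preserved by convex combinations, because weighted geometric means of positive concave functions are concave.

**Definition 3.1 (Social EC game).** A game is a *social EC game* with parameters $\alpha_1,\dots,\alpha_N>0$ if it satisfies Assumption 1 and $\ell_i(\cdot,x_{-i})$ is $\alpha_i$-exp-concave for all $i$ and $x_{-i}$.

The two-player zero-sum case is the min-max EC class of Vyas and Bullins (2026), which contains their two-player portfolio problem. The next example allows any number of players.

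**Example 3.2 (Lottery contests).** Each player divides a budget among several activities, so $\mathcal X_i$ is an open simplex. Prizes have values $p_j\ge0$ summing to one. Player $i$ has linear strength $s_{ij}(x_i)>0$ in contest $j$, and

$$\ell_i(x)=-\sum_j p_j\,\frac{s_{ij}(x_i)}{\sum_k s_{kj}(x_k)} .$$

This is a social EC game with $\alpha_i=2$ (Appendix B.1). Its gradients can be unbounded where all strengths in a contest approach zero.

### 3.1 Self-play performance

The algorithm keeps only its current action and uses only the latest loss.

> **Algorithm 1: Centroid Response, for player $i$**
>
> **Initialize:** $x_i^1$ is the centroid of $\mathcal X_i$.
>
> **For** $t=1,2,\dots$:
> 1. Play $x_i^t$ and observe $h_i^t$.
> 2. Let $v_i^t$ be the mean of the density on $\mathcal X_i$ proportional to $\exp(-\alpha_i t\,h_i^t(u)/2)$.
> 3. Set $x_i^{t+1}=(t\,x_i^t+2v_i^t)/(t+2)$.

**Theorem 3.3.** *If all players of a social EC game run Algorithm 1, then for every $T\ge1$,*

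$$T\cdot\mathrm{Gap}(x^T)+\sum_{t=1}^T\mathrm{Gap}(x^t)\le4\Lambda\log(T+1).$$

The first term gives the last-iterate rate. The second equals the sum of the players' dynamic regrets, in which the comparator may change every round.

The density in step 2 is log-concave, so its mean can be estimated by sampling (Lovász and Vempala, 2007). Appendix B.1 proves the theorem and shows that accuracy of order $1/t$ suffices.

### 3.2 Adversarial regret

To protect a player against arbitrary opponents we use a monitoring step, as in Daskalakis et al. (2011) and Cai and Zheng (2023). The player is given an upper bound $\bar\Lambda\ge\Lambda$. It runs Algorithm 1 until the first round $t$ at which

$$\sum_{s=1}^t\big(h_i^s(x_i^s)-\inf h_i^s\big)>4\bar\Lambda\log(t+1).\tag{1}$$

From the next round on it runs EWOO. That is, it plays the mean of the density proportional to $\exp(-\alpha_i\sum_s h_i^s)$, where the sum is over the losses seen since the switch.

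**Theorem 3.4.** *If all players of a social EC game use this rule, nobody switches and Theorem 3.3 holds. Against any sequence of $\alpha_i$-exp-concave losses, player $i$ has*

$$\mathrm{Reg}_T\le4\big(\bar\Lambda+d_i/\alpha_i\big)\log(T+1)\qquad\text{for all }T.$$

The regret is optimal in $T$. It is optimal in dimension and curvature as well when $\bar\Lambda=O(d_i/\alpha_i)$, as for two players of equal size. The proof is in Appendix B.2.

### 3.3 One-sided exp-concavity

Suppose the maximizing player's payoff is merely concave. An example is the worst-group objective $f(x,y)=\sum_k y_k\,\mathrm{risk}_k(x)$, with $y$ in a simplex and exp-concave risks. Adding worst-case regret bounds now gives only $O(1/\sqrt T)$, even for averages. An increasing transformation of the payoff, however, transfers curvature from one player to the other.

**Theorem 3.5.** *Let $f:\mathcal X_1\times\mathcal X_2\to[0,B]$ be $\alpha$-exp-concave in its first argument and concave in its second. Suppose the players run Algorithm 1 with $\alpha_1=\alpha_2=1$ on the zero-sum payoff $\log(2/\alpha+f)$, whose feedback they can compute from that of $f$. Then the duality gap of $f$ satisfies*

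$$T\cdot\mathrm{Gap}(x^T)+\sum_{t=1}^T\mathrm{Gap}(x^t)\le4(B+2/\alpha)(d_1+d_2)\log(T+1).$$

The proof is in Appendix B.3.

### 3.4 General loss classes

The argument extends beyond exponential weights.

**Theorem 3.6.** *For each $i$, let $\mathcal L_i$ be a class of real functions on $\mathcal X_i$. Suppose some deterministic online algorithm has regret at most $R_i(T)<\infty$ for all $T\ge0$ and all loss sequences from $\mathcal L_i$. Then, for any $\delta>0$, each player has a rule depending only on $(\mathcal X_i,\mathcal L_i,R_i,\delta)$ and its own feedback, with the following guarantee. In every game that satisfies Assumption 1 and has $\ell_i(\cdot,x_{-i})\in\mathcal L_i$ for all $i$ and $x_{-i}$,*

$$\mathrm{Gap}(x^T)\le\frac1T\sum_i\big(R_i(T)+\delta\big)\qquad\text{for all }T\ge1.$$

For nonsmooth Lipschitz convex-concave games, this gives a dimension-free last-iterate rate $O(1/\sqrt T)$. With strong convexity and concavity it gives $O(\log T/T)$. The rule is defined through a minimax value function, as in Rakhlin et al. (2012), and we do not claim that it is efficient. The proof is in Appendix B.4.

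## 4 Sampled Payoffs and the Standard Algorithms

Now let $\ell_i(x)=\mathbb E_{\xi\sim P}\,\ell_i(x;\xi)$, with bounded and jointly measurable sample losses. In round $t$, player $i$ observes only $\ell_i(\cdot,x^t_{-i};\xi_i^t)$.

**Assumption 2 (Sampled games).** For every $\xi$, the losses $\ell_i(\cdot;\xi)$ form a social EC game with parameters $\alpha_i$. The vectors $(\xi_1^t,\dots,\xi_N^t)$ are i.i.d. over rounds, with each marginal equal to $P$. Either their coordinates are independent, or the game is two-player zero-sum.

> **Algorithm 2: Batched Centroid Response, for player $i$**
>
> **Initialize:** $z_i^1$ is the centroid of $\mathcal X_i$.
>
> **For** $k=1,2,\dots$:
> 1. Play $z_i^k$ for $k$ rounds. Let $H_i^k$ be the sum of the $k$ observed losses.
> 2. Let $v_i^k$ be the mean of the density proportional to $\exp(-\alpha_iH_i^k)$.
> 3. Set $z_i^{k+1}=(k z_i^k+v_i^k)/(k+1)$.

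**Theorem 4.1.** *Under Assumption 2, the profile $x^T$ played by Algorithm 2 in round $T$ satisfies*

$$\mathbb E\,\mathrm{Gap}(x^T)\le\frac{\Lambda\log(1+\sqrt T)}{\sqrt T}.$$

Finally, we show that the standard algorithms do not satisfy Theorem 3.3. With gradients $g_t$ and parameters $\gamma,\varepsilon>0$, ONS sets

$$A_0=\varepsilon I,\qquad A_t=A_{t-1}+g_tg_t^\top,\qquad x^{t+1}=\Pi^{A_t}\big(x^t-\gamma^{-1}A_t^{-1}g_t\big),$$

where $\Pi^{A}$ is projection in the norm defined by $A$. Each player may run its own copy, as in Jordan et al. (2024). Alternatively, one copy may run on the joint operator $(\nabla_xf,-\nabla_yf)$, as in Vyas and Bullins (2026). The theorem covers both versions, started at the origin.

**Theorem 4.2.** *For all $\gamma,\varepsilon>0$ there is $c>0$ such that the following statements hold for every $T$. Each concerns a $1$-Lipschitz zero-sum social EC game on $[-1,1]^2$ with $\alpha_1=\alpha_2=1$.*

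1. *There is a quadratic game in which both ONS and EWOO have $\mathrm{Gap}(x^t)\ge c/\sqrt T$ for all $t\le T$.*
2. *There is a game in which ONS has $\mathrm{Gap}(x^t)\ge c$ for some $t\ge T$.*

As in the lower bounds of Cai et al. (2024), the games depend on $T$, so the theorem concerns rates that are uniform over the class. EWOO receives the same feedback as Algorithm 1, yet its cumulative gap can be $\Omega(\sqrt T)$ where ours is $O(\log T)$. The proofs for this section are in Appendix C.

## 5 Conclusion

In zero-sum and socially concave games with exp-concave losses, the profile actually played can converge at the rate previously known for its time average, while every player keeps logarithmic adversarial regret.

Several questions remain. Our algorithms use the whole loss function of a round, and we do not know whether a single gradient suffices for both guarantees. Jordan et al. (2024) define exp-concave games by a monotonicity inequality, and their class includes games outside Assumption 1. We do not prove that $\log T/T$ is the best rate among all uncoupled dynamics. With sampled payoffs, our rate is slower and we do not establish logarithmic regret.

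# Appendix

## A Additional Lemmas

We work with tuples $q=(q_1,\dots,q_N)$ of functions $q_i:\mathcal X_i\to\mathbb R$, and write $r(x)$ for the tuple $(r_i(x;\cdot))_i$. We write $q\preceq q'$ if $\sum_iq_i(u_i)\le\sum_iq_i'(u_i)$ for all $u\in\mathcal X$.

Let $U_i$ be uniform on $\mathcal X_i$. For a tuple of concave functions, define

$$S(q)=\sum_i\frac1{\alpha_i}\log\mathbb E\,e^{\alpha_iq_i(U_i)} .$$

This is finite, since a real concave function on a bounded convex set is bounded above. By Hölder's inequality, $S$ is convex.

Let $m(q)$ be the profile whose $i$th component is the mean of the density proportional to $e^{\alpha_iq_i}$. It lies in the interior of $\mathcal X$.

### A.1 Averaging and mixing

**Lemma A.1.**

1. *If $q\preceq q'$, there are constants $c_i$ with $\sum_ic_i\le0$ and $q_i\le q_i'+c_i$ for all $i$. In particular, $S(q)\le S(q')$ for concave tuples.*
2. *Under Assumption 1, for all $a\ge0$ and $x,v\in\mathcal X$,*

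$$(a+1)\,r\Big(\frac{ax+v}{a+1}\Big)\preceq a\,r(x)+r(v).$$

*Proof.* Take $c_i=\sup(q_i-q_i')>-\infty$. The variables $u_i$ range independently, so

$$\sum_ic_i=\sup_u\sum_i(q_i-q_i')(u_i)\le0.$$

Hence every $c_i$ is finite. For concave tuples, $S(q)\le S(q')+\sum_ic_i\le S(q')$. Part 2 is the convexity of $\psi(\cdot,u)$. ∎

**Lemma A.2.** *In a social EC game, every concave tuple $q$ and every $v\in\mathcal X$ satisfy*

$$S(q+r(v))\le S(q)+\psi(v,m(q)).$$

*In particular, $S(q+r(v))\le S(q)$ when $v=m(q)$.*

*Proof.* Let $\pi_i$ be the density proportional to $e^{\alpha_iq_i}$. Then

$$S(q+r(v))-S(q)=\sum_i\frac1{\alpha_i}\log\mathbb E_{u\sim\pi_i}e^{\alpha_ir_i(v;u)} .$$

The function $e^{\alpha_ir_i(v;\cdot)}$ is concave. By Jensen's inequality, the $i$th term is at most $r_i(v;m_i(q))$. The last claim follows from $\psi(v,v)=0$. ∎

### A.2 Relations between the potential and the gap

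The next two lemmas use the shrinking argument familiar from universal portfolios (Blum and Kalai, 1999). The first is an integrated form of the usual suboptimality bound for Gibbs distributions (Kalai and Vempala, 2006).

**Lemma A.3.** *In a social EC game, for $0<a\le b$,*

$$S(b\,r(x))\ge S(a\,r(x))+(b-a)\,\mathrm{Gap}(x)-\Lambda\log(b/a).$$

*Proof.* Fix $i$ and $w\in\mathcal X_i$, and put $\theta=a/b$. Concavity of $r_i(x;\cdot)$ gives

$$b\,r_i\big(x;\theta u+(1-\theta)w\big)\ge a\,r_i(x;u)+(b-a)\,r_i(x;w).$$

Restrict the integral to $\theta\mathcal X_i+(1-\theta)w\subseteq\mathcal X_i$ and change variables to obtain

$$\mathbb E\,e^{\alpha_ib\,r_i(x;U_i)}\ge\theta^{d_i}\,e^{\alpha_i(b-a)r_i(x;w)}\;\mathbb E\,e^{\alpha_ia\,r_i(x;U_i)} .$$

Take logarithms, divide by $\alpha_i$, take the supremum over $w$, and sum over $i$. ∎

**Lemma A.4.** *If $g$ is positive and concave on $\mathcal X_i$ and $a>0$, then*

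$$\mathbb E\,g(U_i)^a\ge(1+a)^{-d_i}(\sup g)^a .$$

*Consequently, in a social EC game, $S(a\,r(x))\ge a\,\mathrm{Gap}(x)-\Lambda\log(1+a)$.*

*Proof.* Fix $w\in\mathcal X_i$ and $s\in[0,1]$. On the set $sw+(1-s)\mathcal X_i$, which has probability $(1-s)^{d_i}$, we have $g\ge s\,g(w)$. Therefore

$$\frac{\mathbb E\,g(U_i)^a}{g(w)^a}\ge\int_0^1as^{a-1}(1-s)^{d_i}\,ds=\prod_{j=1}^{d_i}\frac j{a+j}\ge(1+a)^{-d_i}.$$

Take the supremum over $w$. For the consequence, use $g=e^{\alpha_ir_i(x;\cdot)}$ for each $i$. ∎

## B Proofs for Last Iterates

### B.1 Self-play

**Proof for Example 3.2.** The losses sum to $-1$. The ratio $s/(s+c)$ is convex in $c$, so $\ell_i$ is concave in $x_{-i}$ and Assumption 1 holds. For $\varphi(s)=s/(s+c)$,

$$\varphi''+2(\varphi')^2=-\frac{2c}{(s+c)^3}+\frac{2c^2}{(s+c)^4}\le0,$$

so $e^{2\varphi}$ is concave. Composing with the linear strengths and averaging over prizes shows that $\ell_i(\cdot,x_{-i})$ is $2$-exp-concave. ∎

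**Proof of Theorem 3.3.** Let

$$P_t=S\big(\tfrac{t+1}2\,r(x^t)\big).$$

Since $x^1=m(0)$, Lemma A.2 gives $P_1\le S(0)=0$.

The function $r_i(x^t;\cdot)$ differs from $-h_i^t$ by a constant, so $v^t=m(\frac t2r(x^t))$. The update is $x^{t+1}=(ax^t+v^t)/(a+1)$ with $a=t/2$. Lemmas A.1, A.2 and A.3, in that order, give

$$
\begin{aligned}
P_{t+1}&\le S\big(\tfrac t2r(x^t)+r(v^t)\big)\\
&\le S\big(\tfrac t2r(x^t)\big)\\
&\le P_t-\tfrac12\mathrm{Gap}(x^t)+\Lambda\log\tfrac{t+1}t .
\end{aligned}\tag{2}
$$

Sum over $t<T$ and bound $P_T$ from below by Lemma A.4:

$$\frac{T+1}2\,\mathrm{Gap}(x^T)-\Lambda\log\frac{T+3}2\le P_T\le\Lambda\log T-\frac12\sum_{t<T}\mathrm{Gap}(x^t).$$

Multiply by two, rearrange, and use $T(T+3)/2\le(T+1)^2$. ∎

**Approximate means.** Suppose the players replace $v^t_i$ by some

$$\tilde v_i\in\tfrac t{t+1}v_i^t+\tfrac1{t+1}\mathcal X_i .$$

Concavity and positivity give

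$$1=e^{\alpha_ir_i(\tilde v;\tilde v_i)}\ge\tfrac t{t+1}\,e^{\alpha_ir_i(\tilde v;v_i^t)} .$$

Hence $\psi(\tilde v,v^t)\le\Lambda\log\frac{t+1}t$. By Lemma A.2 this is the only additional term in (2), so Theorem 3.3 holds with $6$ in place of $4$.

### B.2 Adversarial regret

**Proof of Theorem 3.4.** In self-play, $h_i^s(x_i^s)-\inf h_i^s\le\mathrm{Gap}(x^s)$. If everyone has followed Algorithm 1 through round $t$, Theorem 3.3 shows that (1) fails at $t$. By induction, nobody switches.

Now fix a player facing arbitrary $\alpha$-exp-concave losses, and drop the index $i$. If (1) fails through round $T$, the regret is at most $4\bar\Lambda\log(T+1)$. Otherwise let $\tau\le T$ be the first round at which it holds. We bound the regret on three sets of rounds.

*Rounds before $\tau$.* These contribute at most $4\bar\Lambda\log(T+1)$.

*Round $\tau$.* The point $x^\tau$ is a convex combination of points of $\mathcal X$ in which the centroid $x^1$ has weight

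$$\prod_{s<\tau}\frac s{s+2}=\frac2{\tau(\tau+1)}.$$

Let $g=e^{-\alpha h^\tau}$. Concavity, Jensen's inequality and Lemma A.4 with $a=1$ give

$$g(x^\tau)\ge\frac{2\,g(x^1)}{\tau(\tau+1)}\ge\frac{2\,\mathbb E\,g(U)}{\tau(\tau+1)}\ge\frac{\sup g}{2^{d}(T+1)^2}.$$

This round therefore contributes at most $\frac{d+2}\alpha\log(T+1)\le\frac{3d}\alpha\log(T+1)$.

*Rounds after $\tau$.* Suppose there are $n=T-\tau\ge1$ of them, and let $H$ be the sum of their losses. Applying Jensen's inequality in each round of EWOO and telescoping gives

$$\exp\Big(-\alpha\sum_{s=\tau+1}^Th^s(x^s)\Big)\ge\mathbb E\,e^{-\alpha H(U)}\ge(1+n)^{-d}e^{-\alpha\inf H}.$$

The last step is Lemma A.4 with $g=e^{-\alpha H/n}$ and $a=n$. These rounds contribute at most $\frac d\alpha\log(T+1)$.

Adding the three bounds proves the theorem. ∎

### B.3 One-sided exp-concavity

**Proof of Theorem 3.5.** Let $\tilde f=\log(2/\alpha+f)$. The function $e^{\tilde f}=2/\alpha+f$ is concave in the second argument.

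For the first argument, write $e^{-\tilde f}=\chi(e^{-\alpha f})$, where $\chi(w)=\alpha/(2-\log w)$ on $(0,1]$. We have

$$\chi'(w)=\frac\alpha{w(2-\log w)^2}>0,\qquad\frac{d}{dw}\big[w(2-\log w)^2\big]=-(2-\log w)\log w\ge0 .$$

Thus $\chi$ is increasing and concave, and $e^{-\tilde f}$ is concave in the first argument. So $\tilde f$ is convex-concave and defines a social EC game with $\Lambda=d_1+d_2$.

At a profile $x$, put $M=\sup f(x_1,\cdot)$ and $M'=\inf f(\cdot,x_2)$, so that $0\le M'\le M\le B$. The gap of $f$ is $M-M'$, and the gap of $\tilde f$ is

$$\log\frac{2/\alpha+M}{2/\alpha+M'}\ge\frac{M-M'}{2/\alpha+M}\ge\frac{M-M'}{2/\alpha+B}.$$

Apply Theorem 3.3 to $\tilde f$. ∎

### B.4 General loss classes

**Proof of Theorem 3.6.** For $q:\mathcal X_i\to\mathbb R$, define

$$\Phi_{i,t}(q)=\inf_{\mathcal A}\ \sup_{n\ge0}\ \sup_{h^1,\dots,h^n\in\mathcal L_i}\ \sup_{u\in\mathcal X_i}\Big[q(u)+\sum_{s=1}^n\big(h^s(w^s)-h^s(u)\big)-R_i(t+n)\Big].$$

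The infimum is over deterministic online strategies, with $w^s=\mathcal A(h^1,\dots,h^{s-1})$.

The functional $\Phi_{i,t}$ is monotone and satisfies $\Phi_{i,t}(q+c)=\Phi_{i,t}(q)+c$ for constants $c$. The regret hypothesis gives $\Phi_{i,0}(0)\le0$. Taking $n=0$ gives

$$\Phi_{i,t}(q)\ge\sup q-R_i(t).\tag{3}$$

Given $q$, choose a strategy within $\delta2^{-t-1}$ of the infimum, or any strategy if the infimum is $+\infty$. Call its first move $v=V_{i,t}(q)$. For any $h\in\mathcal L_i$, the continuation of that strategy after seeing $h$ shows that

$$\Phi_{i,t+1}\big(q+h(v)-h\big)\le\Phi_{i,t}(q)+\delta2^{-t-1}.\tag{4}$$

The rule for player $i$ is

$$v_i^t=V_{i,t}(q_i^t),\qquad x_i^{t+1}=\frac{t\,x_i^t+v_i^t}{t+1}\qquad(t\ge0),$$

where $q_i^0=0$ and $q_i^t=t\,r_i(x^t;\cdot)=t\,\big(h_i^t(x_i^t)-h_i^t\big)$ for $t\ge1$. In particular $x_i^1=v_i^0$, and the rule uses only the player's own feedback.

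By Lemma A.1, there are constants with $\sum_ic_i\le0$ and $q_i^{t+1}\le q_i^t+r_i(v^t;\cdot)+c_i$. Apply (4) with $h=\ell_i(\cdot,v^t_{-i})$. The player never observes this function, but it belongs to $\mathcal L_i$. We obtain

$$\sum_i\Phi_{i,t+1}(q_i^{t+1})\le\sum_i\Phi_{i,t}(q_i^t)+N\delta2^{-t-1}.$$

Hence $\sum_i\Phi_{i,T}(q_i^T)\le N\delta$. By (3), the left side is at least $T\,\mathrm{Gap}(x^T)-\sum_iR_i(T)$. ∎

## C Proofs for Sampled Payoffs and the Standard Algorithms

### C.1 Sampled payoffs

**Proof of Theorem 4.1.** Draw auxiliary samples $\zeta_1,\zeta_2,\dots$ i.i.d. from $P$, independently of the play. Let $r^s(x)$ be the tuple $r(x)$ of the game $\zeta_s$. For a fixed profile $z$, define

$$W_k(z)=\mathbb E_\zeta\,S\Big(\sum_{s=1}^kr^s(z)\Big).$$

Lemma A.2 gives $W_1(z^1)\le0$. We show that $\mathbb E\,W_k(z^k)$ is nonincreasing.

Fix $z$ and $v$, and let $z^+=(kz+v)/(k+1)$. Applying Lemma A.1 to each sampled game and summing gives

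$$\sum_{s=1}^{k+1}r^s(z^+)\preceq\frac1{k+1}\sum_{j=1}^{k+1}\Big(r^j(v)+\sum_{s\le k+1,\ s\ne j}r^s(z)\Big).$$

The $k+1$ tuples on the right have the same distribution. Monotonicity and convexity of $S$, followed by Lemma A.2 for the game $\zeta_{k+1}$, yield

$$W_{k+1}(z^+)\le\mathbb E_\zeta\,S\Big(\sum_{s=1}^kr^s(z)+r^{k+1}(v)\Big)\le W_k(z)+\sum_i\mathbb E_\zeta\,r_i(v;v_i').\tag{5}$$

Here $v'=m(\sum_{s\le k}r^s(z))$. The last step also uses that $v'$ is independent of $\zeta_{k+1}$.

Condition on $z^k=z$ and take $v=v^k$. Each $v_i'$ has the same law as $v_i$ and is independent of $v$. The last term of (5) then has mean zero in both cases of Assumption 2:

- If the players' samples are independent, $(v_i',v_{-i})$ has the law of $v$, so $\mathbb E\,r_i(v;v_i')=0$.
- If the game is two-player zero-sum with payoff $f$, the mean is $\mathbb E f(v_1,v_2')-\mathbb E f(v_1',v_2)$. Both pairs are distributed as the product of the two marginal laws of $v$.

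Thus $\mathbb E\,W_k(z^k)\le0$ for all $k$.

The average of $k$ sampled games is a social EC game with the same parameters. Apply Lemma A.4 to it with $a=k$, and use $\mathbb E\sup\ge\sup\mathbb E$:

$$W_k(z)\ge k\,\mathrm{Gap}(z)-\Lambda\log(1+k).$$

So $\mathbb E\,\mathrm{Gap}(z^k)\le\Lambda\log(1+k)/k$, which decreases in $k$. If round $T$ lies in batch $k$, then $T\le k(k+1)/2\le k^2$, and the theorem follows. ∎

### C.2 Lower bounds

In this subsection $(x_t,y_t)$ denotes the pair of scalar actions in round $t$.

**Proof of Theorem 4.2, part 1.** Write $p=x-\frac14$ and set

$$f(x,y)=\eta\,py+2\eta^2(p^2-y^2),\qquad\eta=\sqrt{\kappa/T},$$

where $\kappa\le1/100$ is a small constant depending on $\gamma$ and $\varepsilon$. Both partial derivatives have magnitude at most $2\eta$, while $f_{xx}=-f_{yy}=4\eta^2$. So the game is $1$-Lipschitz and $1$-exp-concave for both players.

The deviations $y'=\pm\frac12$ and $p'=\pm\frac12$ show that

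$$\mathrm{Gap}(x,y)\ge\tfrac\eta2\big(|p|+|y|\big)-\eta^2 .$$

It is enough to find an absolute constant $\rho>0$ such that $|p_t|+|y_t|\ge\rho$ for all $t\le T$. Taking $\kappa\le\rho^2/16$ then makes the gap at least $\rho\eta/4$.

*ONS.* Let $z_t=(p_t,y_t)$, so $\|z_1\|=\frac14$. Let $F_t=(f_x,-f_y)$ at this point. Let $A_t$ be the joint matrix, which is diagonal when the players run separate copies. In both versions,

$$\langle F_t,z_t\rangle=4\eta^2\|z_t\|^2,\qquad\|F_t\|^2\le8\eta^2,$$

and the eigenvalues of $A_t-A_{t-1}$ lie in $[0,8\eta^2]$. The unprojected update $\tilde z_{t+1}$ satisfies

$$\|\tilde z_{t+1}\|_{A_t}^2-\|z_t\|_{A_{t-1}}^2=z_t^\top(A_t-A_{t-1})z_t-\frac{8\eta^2}\gamma\|z_t\|^2+\frac{F_t^\top A_t^{-1}F_t}{\gamma^2}.$$

When $\|z_t\|\le1$, the right side has magnitude at most $K\eta^2$, where $K=8\big(1+\frac1\gamma+\frac1{\gamma^2\varepsilon}\big)$.

Take $\kappa\le\varepsilon/(32K)$. For $t\le T$, the eigenvalues of $A_t$ then lie in $[\varepsilon,2\varepsilon]$. Suppose no projection has been active so far and $z_1,\dots,z_t$ have norm at most $\frac12$. Summing the identity gives

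$$\Big|\,\|\tilde z_{t+1}\|_{A_t}^2-\frac\varepsilon{16}\Big|\le K\kappa\le\frac\varepsilon{32}.$$

Hence $\frac18\le\|\tilde z_{t+1}\|\le\frac12$, and the next projection is inactive too. By induction, $|p_t|+|y_t|\ge\frac18$ for all $t\le T$.

*EWOO.* Let $U$ be uniform on $[-1,1]$. Let $\pi_t$ and $\sigma_t$ be the two players' densities, with means $x_t$ and $y_t$. Define

$$M_t=\log\mathbb E\,e^{-\sum_{s<t}f(U,y_s)}+\log\mathbb E\,e^{\sum_{s<t}f(x_s,U)} .$$

By Jensen's inequality,

$$M_{t+1}-M_t\ge-\mathbb E_{\pi_t}f(\cdot,y_t)+\mathbb E_{\sigma_t}f(x_t,\cdot).$$

The bilinear terms cancel, and the quadratic terms sum to at least $-6\eta^2$. Since $M_1=0$, we get $M_t\ge-6\kappa$ for $t\le T$.

Put $\lambda_t=-\eta\sum_{s<t}y_s$ and $\mu_t=\eta\sum_{s<t}p_s$. For a density $\pi\propto e^q$, we have the identity $\log\mathbb E\,e^{q(U)}=\mathbb E_\pi q-\mathrm{KL}(\pi\|\mathrm{unif})$. Pinsker's inequality gives $\mathrm{KL}(\pi_t\|\mathrm{unif})\ge x_t^2/2$. The quadratic terms contribute at most $6\kappa$, so

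$$M_t\le\lambda_tp_t+\mu_ty_t+6\kappa-x_t^2/2 .\tag{6}$$

Each of the two densities is proportional to $e^{\lambda u+b(u)}$ with $|b|\le1$, where $\lambda$ is $\lambda_t$ or $\mu_t$. As $\lambda\to\pm\infty$, the mean of such a density tends to $\pm1$, uniformly in $b$. So there is an absolute constant $\lambda_0\ge1$ such that a mean in $[-\frac12,\frac12]$ forces $|\lambda|\le\lambda_0$.

Let $\rho=1/(256\lambda_0)$ and suppose $|p_t|+|y_t|<\rho$. Then $x_t\in[\frac18,\frac38]$ and $|y_t|\le\frac18$, so $|\lambda_t|,|\mu_t|\le\lambda_0$. Now (6) gives

$$M_t\le\tfrac1{256}+6\kappa-\tfrac1{128}.$$

For $\kappa<1/3072$ this contradicts $M_t\ge-6\kappa$. ∎

**Proof of Theorem 4.2, part 2.** Let

$$w=\min\Big\{\frac14,\ \frac1{24\gamma(\varepsilon+2)}\Big\}.$$

For small $\eta>0$, let $\phi$ be the continuous piecewise linear function with $\phi(0)=0$ and slopes $-\frac12$, $-\eta$, $\frac12$ on $[-1,-w]$, $[-w,w]$, $[w,1]$. It is convex and $|\phi|\le\frac12$. Set

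$$f(x,y)=-\log\big(2-\phi(x)\big),$$

with the right derivative returned at the kinks. This game is $1$-Lipschitz and $1$-exp-concave for both players. The second player's gradient is zero, so both versions of ONS reduce to scalar ONS on $x$.

On $[0,w)$ the gradient lies in $[-\eta,-\eta/3]$. While the iterates remain there, step $t$ moves right by an amount between

$$\frac\eta{3\gamma(\varepsilon+t\eta^2)}\qquad\text{and}\qquad\frac\eta{\gamma\varepsilon}.$$

Let $\tau$ be the first round with $x_\tau\ge w$. For sufficiently small $\eta$, the upper bound on the step gives $\tau\ge T$ and $x_\tau\le2w$. The lower bound gives $\tau-1\le\eta^{-2}$, since $\lfloor\eta^{-2}\rfloor$ such steps would cover a distance greater than $w$.

In round $\tau$ the gradient lies in $[\frac16,\frac12]$, so $A_\tau\le\varepsilon+2$. The unprojected step moves left by at least $1/(6\gamma(\varepsilon+2))\ge4w$. Hence $x_{\tau+1}\le-2w$ and $\phi(x_{\tau+1})\ge w/2$. The gap in round $\tau+1$ is therefore at least

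$$f(x_{\tau+1},0)-f(0,0)\ge-\log(1-w/4)\ge w/4 .\qquad∎$$
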